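\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\query}{\textsc{Query}}

\title{Simpler Graph Reconstruction By Carving Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In graph reconstruction, the edges of a connected graph on $n$ vertices have to be determined by asking for distances between pairs of vertices. For maximum degree $\Delta$, Buraczewski and Gawrychowski [arXiv 2026] recently showed that $n^{4/3}(\Delta\log n)^{\Oh(\log\log n)}$ queries suffice in expectation, by an intricate recursive construction of Voronoi cells. We give a short proof of their theorem, which cuts out one ball at a time and finds each ball as a local minimum of a single function on the vertices. The only result used without proof is the Chernoff bound. The number of queries also drops to $n^{4/3}\Delta^{\Oh(\log\log n)}$, which is $\tilde\Oh(n^{4/3})$ for bounded degree.
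\end{abstract}

\section{Introduction}

Suppose that we see the $n$ vertices of a connected, undirected, unweighted graph, but none of its edges. An oracle reports the distance between any two vertices of our choice, and we would like to list the edges after as few questions as possible. Problems of this kind arise in mapping communication networks~\cite{BEE06} and in inferring evolutionary trees~\cite{Hein89}.

Without a bound on the degrees, $\Omega(n^2)$ queries are needed even for trees~\cite{RS07}. For bounded degree, Kannan, Mathieu, and Zhou~\cite{MZ13,KMZ18} gave a randomized algorithm with $\tilde\Oh(n^{3/2})$ queries.\footnote{The notation $\tilde\Oh$ suppresses factors polylogarithmic in $n$.} The best lower bound known is $\Omega(n\log n)$, due to Bastide and Groenland~\cite{BasG25}. Near-linear algorithms exist for special classes, such as random regular graphs~\cite{MZ23} and bounded-degree graphs of bounded treelength (see~\cite{KN26}).

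The exponent $3/2$ was first lowered by Buraczewski and Gawrychowski~\cite[Theorem~1.1]{BurG26}, whose algorithm makes $n^{4/3}(\Delta\log n)^{\Oh(\log\log n)}$ queries in expectation on graphs of maximum degree $\Delta$. It combines several randomized procedures that select and repair the centers of Voronoi diagrams. We are not aware of any other proof of their theorem.

\paragraph{Our results} We give a simpler algorithm, with a simpler analysis and a slightly better bound.

\begin{theorem}
\label{thm:main}
Connected graphs with $n$ vertices and maximum degree at most $\Delta$ can be reconstructed by a randomized algorithm that never errs and makes $n^{4/3}\cdot\Delta^{\Oh(\log\log n)}$ distance queries in expectation.
\end{theorem}

\noindent This implies the theorem of~\cite{BurG26} for every $\Delta$. For constant $\Delta$ it replaces $n^{4/3}(\log n)^{\Oh(\log\log n)}$ with $\tilde\Oh(n^{4/3})$. The algorithm runs in expected polynomial time.

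The proof consists of three short lemmas and a choice of parameters, all in Sections~\ref{sec:aux} and~\ref{sec:rec}. Appendix~\ref{sec:det}, which the proof does not use, records a by-product: a deterministic algorithm for bounded degree that makes $n^{3/2+o(1)}$ queries, and only $n^{1+o(1)}$ when the diameter is $n^{o(1)}$.

\paragraph{Related work} The closest work is~\cite{BurG26}, and we keep its outer plan. The graph is covered by cells that shrink over $\Oh(\log\log n)$ rounds, at the same rate as there. The current cells serve to find neighbors, and random sampling is followed by local exploration. Estimating sizes by sampling, and bounding a cell through the few vertices close to its center, go back to~\cite{MZ13,KMZ18}.

The other ingredients have precedents outside graph reconstruction. Har-Peled and Mendel~\cite[Section~2.3]{HM06} use the fact that, in a doubling metric, a smallest ball with a prescribed number of points can be enlarged without capturing too many more. We use an additive, local version of this fact. Repeatedly removing such a ball is known as quorum clustering~\cite{CDHKS05}. Covers in which the neighborhood of each vertex lies in one designated set are familiar from Awerbuch and Peleg~\cite{AP90}. Finding a local minimum by descending from the best of many random vertices is the method of Aldous~\cite{Aldous83}.

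\section{Preliminaries}

\paragraph{Graphs} The hidden graph is $G=(V,E)$. As in~\cite{BurG26}, the algorithm knows $V$ and $\Delta$. We may take $n\geq 4$, so that $\Delta\geq 2$, and we put $D=\Delta^3$. If $D>n^{1/3}$, then asking about all pairs takes fewer than $n^2<n^{4/3}\Delta^6$ queries. Hence we assume $D\leq n^{1/3}$.

\paragraph{Distances and queries} The distance in $G$ is denoted by $\delta(u,v)$. The operation $\query(v,S)$ obtains $\delta(v,u)$ for all $u\in S$ and costs $|S|$ queries.

\paragraph{Neighborhoods} For an integer $r\geq 0$, the \emph{ball} of radius $r$ around $v$ is $N_r(v)=\{u\in V:\delta(u,v)\leq r\}$. There are at most $n^2$ distinct balls. The degree bound gives
\[|N_3(v)|\leq 1+\Delta+\Delta(\Delta-1)+\Delta(\Delta-1)^2\leq D.\]
Moreover, for every vertex $a$ and every $r\geq 1$,
\begin{equation}
\label{eq:balls}
N_{r+2}(a)\subseteq\bigcup_{w\in N_3(a)}N_{r-1}(w).
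\end{equation}
Indeed, given $u\in N_{r+2}(a)$, take $w=u$ if $\delta(a,u)\leq 3$. Otherwise take the vertex $w$ three steps from $a$ on a shortest path to $u$.

\paragraph{Covers} For a real number $M$, an \emph{$M$-cover} is a list of subsets of $V$, called \emph{cells}, each of size at most $M$, in which every vertex $v$ is assigned a cell containing $N_1(v)$. This cell is the \emph{home} of $v$. Given an $M$-cover, we can find $N_1(v)$ with at most $M$ queries, by querying $v$ against its home. Doing so for every vertex of $N_2(v)$, in breadth-first order, finds $N_3(v)$ with at most $DM$ queries.

\paragraph{Probabilistic tools} Let $Y$ be a sum of independent $0$-$1$ random variables, and let $k>0$. We use the Chernoff bound in the following form:
\begin{equation}
\label{eq:chernoff}
\Prob{Y\geq k}\leq e^{-k/6}\ \text{ if }\ \E{Y}\leq k/2,
\qquad
\Prob{Y<k}\leq e^{-k/6}\ \text{ if }\ \E{Y}\geq 2k.
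\end{equation}

\section{Technical Overview}

An $M$-cover reveals the graph after $nM$ further queries. The aim is therefore to get from the single cell $V$ to cells of size about $n^{1/3}$.

\subsection{Voronoi cells in prior work}

The cells of~\cite{KMZ18} are slightly enlarged Voronoi cells of a set of centers $A$. They are small provided that no vertex near $A$ has a large cluster, where the cluster of $w$ consists of the vertices closer to $w$ than to $A$. Large clusters are eliminated by the iterated sampling of Thorup and Zwick~\cite{TZ01}, with cluster sizes estimated for all $n$ vertices.

This is too expensive to repeat inside every cell. The algorithm of~\cite{BurG26} runs the estimation on a sample, and analyses it by a coupling with the full process. It then collects the nearby vertices whose clusters are still large, and selects further centers among them. Since it finds the neighbors of a vertex by scanning all cells that contain it, it also perturbs the centers by a branching process, so that every vertex lies in few cells. The perturbation may run into new large clusters, so an outer loop repeats the last three steps.

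\subsection{This paper}

We produce the cells one at a time, and never maintain a set of centers. Let $U$ be the set to be divided, and let $N_r(a)$ be a ball of minimum radius among those containing at least $\theta$ vertices of $U$. Every ball of radius $r-1$ contains fewer than $\theta$ of them, so by~\eqref{eq:balls} the larger ball $N_{r+2}(a)$ contains at most $D\theta$. We make $U\cap N_{r+2}(a)$ a cell, delete $N_r(a)$ from $U$, and continue. A neighborhood $N_1(v)\subseteq U$ has diameter at most $2$, so it lies in the cell of the first deleted ball that touches it. Thus $v$ gets a home, and it does not matter how many other cells contain $v$.

We cannot afford to find the minimum radius. However, \eqref{eq:balls} involves only centers in $N_3(a)$, so a \emph{local} minimum is just as good. We estimate radii from a sample of $U$ and reach a local minimum by descent, using the old cover to move through the graph. This one search replaces all the procedures for selecting and repairing centers.

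\section{Auxiliary Procedures for Finding Balls}
\label{sec:aux}

\subsection{Local search}

Call $a$ a \emph{local minimum} of a function $f\colon V\to\mathbb{Z}$ if $f(w)\geq f(a)$ for all $w\in N_3(a)$. Algorithm~\ref{alg:descend} finds one by the method of Aldous~\cite{Aldous83}.

\begin{algorithm}[ht]
\caption{Finding a local minimum of $f$.}
\label{alg:descend}
\begin{algorithmic}[1]
\Function{Descend}{$f,q$}
  \State draw $q$ independent uniform vertices of $V$, and let $a$ be one with the least value of $f$
  \While{some $w\in N_3(a)$ has $f(w)<f(a)$}
    \State $a\gets w$ \Comment{a move}
  \EndWhile
  \State \Return $a$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:descend}
For every fixed $f$, \textnormal{\textsc{Descend}}$(f,q)$ returns a local minimum after at most $n/q$ moves in expectation.
\end{lemma}

\begin{proof}
Let $Z$ be the number of vertices whose value is strictly smaller than the values of all $q$ drawn vertices. Each move reaches a new such vertex, so there are at most $Z$ moves. Now $\E{Z}/n$ is the probability that the last of $q+1$ independent uniform vertices has a strictly smaller value than all the others. By symmetry, this is at most $1/(q+1)$.
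\end{proof}

\subsection{Finding a thin ball}

Fix a set $U\subseteq V$ and a target cell size $m<|U|$. We need a ball whose deletion makes progress and whose enlargement fits in a cell.

\begin{definition}
The ball with center $a\in V$ and radius $r$ is \emph{thin} if
\[|U\cap N_r(a)|\geq\frac{m}{8D}\qquad\text{and}\qquad|U\cap N_{r+2}(a)|\leq m.\]
\end{definition}

\begin{algorithm}[ht]
\caption{Finding a thin ball. The sets $N_3(a)$ are obtained from a known cover.}
\label{alg:thin}
\begin{algorithmic}[1]
\Function{Thin-Ball}{$U,m$}
  \State $k\gets\lceil 18\ln n\rceil$, \ $T\gets\lceil 2kD|U|/m\rceil$, \ $q\gets\lceil\sqrt{nm}\,\rceil$
  \Repeat
    \State $X\gets$ a multiset of $T$ independent uniform vertices of $U$
    \State let $f(v)$ be the least $r$ such that $N_r(v)$ contains at least $k$ elements of $X$
    \State $a\gets\Call{Descend}{f,q}$ \Comment{$f(v)$ is evaluated on demand by $\query(v,X)$}
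    \State $r\gets f(a)$
    \State $\query(a,U)$
  \Until{the ball with center $a$ and radius $r$ is thin}
  \State \Return $(a,r)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:thin}
Suppose that an $M$-cover is known and $D\leq m<|U|\leq M$. Then \textnormal{\textsc{Thin-Ball}} (Algorithm~\ref{alg:thin}) returns a thin ball after $\Oh\bigl(DM\sqrt{n/m}\,\log n\bigr)$ queries in expectation.
\end{lemma}

\begin{proof}
Since $|U|>m$, we have $k\leq 2kD|U|/m\leq T\leq 4kD|U|/m$. In particular, $f$ is well defined.

We first show that an iteration succeeds with probability at least $1/2$. For a ball $B$, let $Y_B$ count the elements of $X$ in $B$, with multiplicity. Its expectation is $T|U\cap B|/|U|$. This is at most $k/2$ if $|U\cap B|<m/(8D)$, and at least $2k$ if $|U\cap B|>m/D$. By~\eqref{eq:chernoff} and a union bound, with probability at least $1-n^2e^{-k/6}\geq 1/2$ all balls $B$ satisfy both of the following:
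\begin{itemize}
\item[(i)] if $Y_B\geq k$, then $|U\cap B|\geq m/(8D)$;
\item[(ii)] if $Y_B<k$, then $|U\cap B|\leq m/D$.
\end{itemize}
Assume this, let $a$ be any local minimum of $f$, and let $r=f(a)$. By~(i), $|U\cap N_r(a)|\geq m/(8D)$. If $r=0$, then $|N_{r+2}(a)|\leq D\leq m$. If $r\geq 1$, then each $w\in N_3(a)$ has $f(w)\geq r$, so $|U\cap N_{r-1}(w)|\leq m/D$ by~(ii). There are at most $D$ such vertices $w$, so~\eqref{eq:balls} gives $|U\cap N_{r+2}(a)|\leq m$. In both cases the ball is thin.

Next we count the queries of one iteration. Evaluating $f$ at a vertex costs $T$, so choosing the starting vertex costs
\[qT\leq 2\sqrt{nm}\cdot 4kDM/m=8kDM\sqrt{n/m}.\]
At each visited vertex $a$ we spend at most $DM$ queries to find $N_3(a)$, and at most $DT\leq 4kDM$ to evaluate $f$ on it, where we used $m\geq D$. By Lemma~\ref{lem:descend}, for every $X$ the expected number of visited vertices is at most $1+n/q\leq 2\sqrt{n/m}$. The final test costs at most $M$. Hence an iteration takes $\Oh(kDM\sqrt{n/m})$ queries in expectation.

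The $j$-th iteration is reached with probability at most $2^{1-j}$ and uses fresh randomness, so the expected total is at most twice the expected cost of one iteration.
\end{proof}

\section{Recursive Algorithm}
\label{sec:rec}

\subsection{Algorithm for refining a cover}

Algorithm~\ref{alg:refine} divides each cell $S$ by carving out thin balls. The set $U$ holds the vertices of $S$ that have not been deleted, and $P$ holds the vertices that are waiting for a new home. All calls to \textsc{Thin-Ball} use the old cover $\mathcal{C}$ to find neighbors.

\begin{algorithm}[ht]
\caption{Turning an $M$-cover $\mathcal{C}$ into an $m$-cover.}
\label{alg:refine}
\begin{algorithmic}[1]
\Function{Refine}{$\mathcal{C},m$}
  \For{each cell $S$ of $\mathcal{C}$}
    \State $U\gets S$, \ $P\gets\{v\in V:\text{the home of $v$ in $\mathcal{C}$ is $S$}\}$
    \While{$|U|>m$}
      \State $(a,r)\gets\Call{Thin-Ball}{U,m}$
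      \State create the cell $U\cap N_{r+2}(a)$, and make it the new home of all $v\in P\cap N_{r+1}(a)$
      \State $U\gets U\setminus N_r(a)$, \ $P\gets P\setminus N_{r+1}(a)$
    \EndWhile
    \State create the cell $U$, and make it the new home of all $v\in P$
  \EndFor
  \State \Return the new cells and homes
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:refine}
Let $D\leq m\leq M$, and let $\mathcal{C}$ be an $M$-cover with $c$ cells. Then \textnormal{\textsc{Refine}}$(\mathcal{C},m)$ returns an $m$-cover with at most $8Dc\cdot M/m$ cells. It calls \textnormal{\textsc{Thin-Ball}} at most once per new cell and makes no other queries.
\end{lemma}

\begin{proof}
Fix a cell $S$. The while loop maintains the invariant that $N_1(v)\subseteq U$ for all $v\in P$. Initially this is the definition of a home. A vertex $v$ that stays in $P$ has $\delta(a,v)\geq r+2$, so $N_1(v)$ avoids the deleted ball $N_r(a)$, and the invariant is preserved.

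A vertex $v$ that leaves $P$ has $\delta(a,v)\leq r+1$, so its new home $U\cap N_{r+2}(a)$ contains $N_1(v)$. By the invariant, the last cell $U$ is a valid home for the vertices that never leave. All new cells have size at most $m$, so the result is an $m$-cover. As $P\subseteq U$, the updates need only the distances from $a$ to $U$, which \textsc{Thin-Ball} has already obtained.

If the loop makes $j$ iterations, then $S$ yields $j+1$ cells. For $j=0$ this is at most $8DM/m$. For $j\geq 1$, just before the last iteration we have $m<|U|\leq M-(j-1)m/(8D)$. Hence $j+1<8DM/m-8D+2\leq 8DM/m$.
\end{proof}

\subsection{Analysis of the recurrence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=\lceil\log_{3/2}\log_2 n\rceil$ and $M_i=n^{1/3+(2/3)^{i+1}}$ for $0\leq i\leq L$. This sequence decreases and satisfies
\[M_0=n,\qquad M_i^{3/2}=n^{1/6}M_{i-1},\qquad D\leq n^{1/3}\leq M_L\leq 2n^{1/3}.\]
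The algorithm starts from the cover $\mathcal{C}_0$ whose only cell is $V$. For $i=1,\ldots,L$ it computes $\mathcal{C}_i=\textsc{Refine}(\mathcal{C}_{i-1},M_i)$. Finally, it queries every vertex against its home in $\mathcal{C}_L$ and outputs the pairs at distance $1$.

By Lemma~\ref{lem:refine} and induction, $\mathcal{C}_i$ is always an $M_i$-cover with at most $(8D)^i n/M_i$ cells. Thus the output is exactly $E$, and the final step costs at most $nM_L\leq 2n^{4/3}$ queries. Round $i$ makes at most $(8D)^i n/M_i$ calls to \textsc{Thin-Ball}, and Lemma~\ref{lem:thin} applies to each of them conditionally on everything that preceded it. The expected cost of the round is therefore at most
\[
(8D)^i\frac{n}{M_i}\cdot\Oh\left(DM_{i-1}\sqrt{\frac{n}{M_i}}\,\log n\right)
=\Oh\left((8D)^{i+1}\,\frac{n^{3/2}M_{i-1}}{M_i^{3/2}}\,\log n\right)
=\Oh\left((8D)^{i+1}n^{4/3}\log n\right).
\]
The sum over all rounds is $\Oh\bigl((8\Delta^3)^{L+1}n^{4/3}\log n\bigr)$. Since $\Delta\geq 2$ and $L=\Oh(\log\log n)$, this is $n^{4/3}\cdot\Delta^{\Oh(\log\log n)}$.
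\end{proof}

\appendix

\section{A deterministic variant}
\label{sec:det}

Kaudan and Nayyeri~\cite{KN26} note that no deterministic algorithm with $\tilde\Oh(n^{3/2})$ queries is known for bounded degree. Our algorithm uses randomness only to speed up the descent, and without it we come within a subpolynomial factor of that bound.

\begin{theorem}
Let $h$ be the smaller of $\sqrt n$ and the diameter of $G$. Then $G$ can be reconstructed deterministically with $nh\cdot 2^{\Oh(\sqrt{\log n\log\Delta})}$ queries.
\end{theorem}

\begin{proof}
If $D>n^{1/3}$, the bound allows us to query all pairs, so again assume $D\leq n^{1/3}$. Let $R$ consist of one arbitrary vertex, and keep adding a vertex at distance more than $\sqrt n$ from $R$ while there is one, querying each member of $R$ against $V$. In the end every vertex is within distance $h$ of $R$. If $|R|\geq 2$, then $h=\sqrt n$, and the balls of radius $\lfloor\sqrt n/2\rfloor$ around the members of $R$ are disjoint and have more than $\sqrt n/2$ vertices each. So $|R|\leq 2h$ in all cases, and this step costs at most $2nh$ queries.

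Replace \textsc{Thin-Ball} by the following procedure. Let $f(v)$ be the least $r$ with $|U\cap N_r(v)|>m/D$. This value is already known for $v\in R$, and costs at most $M$ queries otherwise. Descend from a vertex of $R$ with the least value. A local minimum $a$, with $r=f(a)$, gives a thin ball by~\eqref{eq:balls}, as in the proof of Lemma~\ref{lem:thin}. Since $|f(u)-f(v)|\leq\delta(u,v)$, the starting value exceeds the minimum of $f$ by at most $h$. Hence there are at most $h$ moves, and the procedure costs $\Oh(hDM)$ queries.

Now run the algorithm of Section~\ref{sec:rec} with $L=\lceil\sqrt{\log n/\log\Delta}\,\rceil$, $t=(n/D)^{1/L}$ and $M_i=n/t^i$, so that $M_L=D$. Round $i$ costs at most $(8D)^i(n/M_i)\cdot\Oh(hDM_{i-1})=\Oh((8D)^{i+1}tnh)$ queries, and the final step costs at most $nD$. Both $t$ and $(8D)^{L+1}$ are $2^{\Oh(\sqrt{\log n\log\Delta})}$.
\end{proof}

\end{document}
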